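# Thermal noise as a resource for solving linear systems by quantum annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution of an $n\times n$ system $Ax=b$ on an annealer whose output has the Boltzmann distribution. Each unknown is encoded by $k$ qubits on a grid with a common step, and cost is measured by the number of calls. If the normalised quadratic form of the system has an inverse with bounded diagonal, then iterative refinement at temperature $\pi^{-2}\ln(8n)$ with $k=O(\log\log n)$ converges at a rate independent of the condition number. Our main result is that this much noise is necessary, up to a constant factor. We construct systems of this class that one such call solves with vanishing relative error. On the same systems, no algorithm reaches relative error $1/2$ with $n^c$ calls at temperatures up to $c\ln n$ and with $k\le c\log_2 n$. This holds even with exact ground states, arbitrary adaptive local fields, and $n^c$ matrix–vector products accurate to $n^c$ bits, provided the algorithm has no other access to $A$.

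**Keywords:** quantum annealing, linear system, Boltzmann distribution, iterative refinement, query lower bound.

## 1 Introduction

A quantum annealer (QA) is built to minimise a quadratic function of binary variables [1]. A real device has a positive temperature $T$, and its output is commonly modelled by the Boltzmann distribution. Temperature is usually regarded as a defect. Albash, Martin-Mayor and Hen [2] argue that it must fall at least logarithmically with the problem size if the device is to remain useful as an optimiser.

A linear system becomes such a minimisation problem once its unknowns are written in binary [3]. Since few qubits are available for each unknown, the solution is refined iteratively on shrinking grids [4, 5]. The paper [6] studies the contraction ratio for an exact minimiser, treating the coordinates as independent. Experiments in [7] show that convergence deteriorates as the condition number grows. Shalgin and Tikhomirov [8] included the Boltzmann noise in the analysis. For a single equation $ax=b$ they proved exponential convergence when the noise is small enough.

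In this paper we show that for systems, with few qubits per unknown, it can be the absence of noise that prevents fast convergence. There are two results.

1. At temperature $\pi^{-2}\ln(8n)$, refinement gains one binary digit per call. The number of qubits depends on the largest diagonal entry of the inverse of the quadratic form, rather than on its condition number (Theorem 1). For the Poisson equation in dimension at least two, $O(\log\log n)$ qubits per unknown suffice.
2. On some systems for which one such call is enough, every algorithm needs more than $n^c$ operations at temperatures $0\le T\le c\ln n$ (Theorem 2). Here the algorithm sees the matrix only through finite-precision products and annealer calls with the standard encoding and at most $c\log_2 n$ qubits per unknown.

Thus, in this model, the temperature has to *rise* logarithmically with the problem size.

Theorem 1 rests on the smoothing property of discrete Gaussian measures [9, 10]. Thermal fluctuations of continuous variables are used for linear algebra in [11], where there is no grid and the ground state is already the solution. The main contribution is Theorem 2. The lower bounds [12, 13] are tight for matrix–vector products, but they do not cover an oracle that solves an NP-hard problem at every call. The paper [14] compares the costs of sampling and optimisation, whereas we compare their power as oracles. Random local fields are a known substitute for temperature [15], and Theorem 2 shows that here no choice of fields can replace it. We know of no earlier separation of this kind.

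Section 2 defines the model. Section 3.1 treats high temperature. Section 3.2 states the lower bound and constructs the hard systems. Section 3.3 shows that a cold annealer has few essentially different answers to choose from, and Section 3.4 deduces the lower bound.

## 2 Preliminary constructions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|x|_Q^2=x^\top Qx$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

Let $A$ be invertible and $x^*=A^{-1}b$. Put $Q=A^\top A$ and $\tilde b=A^\top b$. For positive definite $A$ one may instead take $Q=A$ and $\tilde b=b$. The objective is $H(x)=|x-x^*|_Q^2$. We rescale the system so that $Q_{ii}\le1$ for all $i$, which fixes the unit of temperature, and put
$$R=\max_i\,(Q^{-1})_{ii}.$$
This quantity lies between $\|Q^{-1}\|/n$ and $\|Q^{-1}\|$.

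With $k$ qubits we encode the set $\Omega=\{-M,\dots,M-1\}$, where $M=2^{k-1}$. A correction to an approximation $x$ has the form $hz$ with $h>0$ and $z\in\Omega^n$. Up to an additive constant, $h^{-2}H(x+hz)$ equals
$$H_f(z)=z^\top Qz-2\langle f,z\rangle,\qquad f=(\tilde b-Qx)/h. \tag{1}$$

**Definition 1.** A *call* with field $f\in\mathbb R^n$ and temperature $T>0$ returns $z\in\Omega^n$ with probability proportional to $e^{-H_f(z)/T}$. A call with $T=0$ returns an exact minimiser of $H_f$, with ties broken by any rule.

In the notation of [8], $T=\beta^{-2}$. The following is a version of a standard estimate [9, 10].

**Proposition 1.** *Let $T\ge\pi^{-2}\ln(8n)$, $0<\delta<1$, $a=Q^{-1}f$ and $s=\sqrt{TR\ln(4n/\delta)}$. If $\|a\|_\infty+s\le M-1$, then the output satisfies $\|z-a\|_\infty\le s$ with probability at least $1-\delta$.*

*Proof.* Put $\vartheta(a)=\sum_{z\in\mathbb Z^n}e^{-|z-a|_Q^2/T}$. The Cholesky decomposition gives $|z-a|_Q^2=\sum_i d_i(z_i-t_i)^2$, where $0<d_i\le Q_{ii}\le1$ and $t_i$ depends only on $a$ and $z_{i+1},\dots,z_n$. By Poisson summation, the sum over $z_i$ equals $\sqrt{\pi T/d_i}$ with relative error at most $2\sum_{j\ge1}e^{-\pi^2Tj^2}\le 2/(7n)$. Summing over $z_1,z_2,\dots$ in turn, we get $\max\vartheta\le2\min\vartheta$.

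For the Boltzmann distribution on all of $\mathbb Z^n$ it follows that
$$\mathbb E\,e^{\langle w,z-a\rangle}=e^{Tw^\top Q^{-1}w/4}\,\frac{\vartheta(a+TQ^{-1}w/2)}{\vartheta(a)}\le2e^{Tw^\top Q^{-1}w/4}.$$
Hence $\mathbb P(\|z-a\|_\infty>s)\le4ne^{-s^2/(TR)}=\delta$. The complementary event lies inside $\Omega^n$, so conditioning on $\Omega^n$ can only increase its probability. ∎

## 3 Improving the solution of the system

### 3.1 Refinement at high temperature

*Refinement* with steps $h_j$ is the process $x_{j+1}=x_j+h_jz_j$, where $z_j$ is the output of the call (1) with $x=x_j$ and $h=h_j$.

**Theorem 1.** *Let $T\ge\pi^{-2}\ln(8n)$, $J\in\mathbb N$, $0<\delta<1$ and $M\ge4\max\bigl(1,\sqrt{TR\ln(4nJ/\delta)}\bigr)$. Then*

1) *if $\|x_0-x^*\|_\infty\le D$ and $h_j=2^{1-j}D/M$, then with probability at least $1-\delta$ we have $\|x_j-x^*\|_\infty\le2^{-j}D$ for all $j\le J$;*

2) *let $\delta=1/2$ and $J=\lceil2\log_2(2n^2R)\rceil$. Repeat blocks of $J$ such steps, taking $D=R\|\tilde b-Qx\|_1$ at the current point $x$, and accept the result of a block only if it reduces this quantity. If $\hat x_j$ is the accepted point after $j$ calls, then $2^{j/4}(\hat x_j-x^*)\to0$ almost surely.*

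*Proof.* We prove item 1. If the bound holds at step $j$, then $a=(x^*-x_j)/h_j$ satisfies $\|a\|_\infty\le M/2$. By Proposition 1, the next error is at most $h_jM/4=2^{-j-1}D$ with probability at least $1-\delta/J$.

We prove item 2. For every vector $e$ we have $\|e\|_\infty\le R\|Qe\|_1\le n^2R\|e\|_\infty$. So item 1 applies to each block. Whatever the past, with probability at least $1/2$ the block multiplies $D$ by at most $n^2R\,2^{-J}\le2^{-J/2-1}$. The value of $D$ never increases, and the strong law of large numbers gives the claim. ∎

For example, let $Q$ be the Dirichlet Laplacian on $\{1,\dots,\ell\}^d$, normalised to have unit diagonal. Its condition number is of order $\ell^2$. However, $Q^{-1}$ is the Green function of a killed random walk, so $R=O(\ln\ell)$ for $d=2$ and $R=O(1)$ for $d\ge3$ [16, Ch. 4]. Theorem 1 gives a rate independent of the mesh with $k=O(\log\log n)$. At zero temperature the same scheme is slow.

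**Proposition 2.** *For this $Q$, let $x^*-x_0$ be an eigenvector with the smallest eigenvalue. At $T=0$, refinement with any choice of steps needs at least $c_0\sqrt{\ell/(dM)}$ calls to halve the Euclidean error.*

*Proof.* Since $0\in\Omega^n$, the objective never increases. Hence $|h_jz_j|_Q\le2|x^*-x_0|_Q\le C|x^*-x_0|/\ell$. Extend $z\in\Omega^n$ by zero to $\mathbb Z^d$. Its differences along edges are integers, so
$$|z|^2\le M\|z\|_1\le M\ell\sum_{i\sim i'}|z_i-z_{i'}|\le M\ell\sum_{i\sim i'}(z_i-z_{i'})^2=2dM\ell\,|z|_Q^2 .$$
Each step therefore has length at most $C\sqrt{dM/\ell}\,|x^*-x_0|$. ∎

### 3.2 General algorithms at low temperature

Proposition 2 leaves open whether momentum, random shifts of the grid or some other classical technique could compensate for the missing noise. The next definition includes all of these.

**Definition 2.** An *$N$-bounded algorithm* is given $b$ and performs at most $N$ operations of the following two kinds:

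- a product $Av$ or $A^\top v$, returned with an error of at most $2^{-N}|v|$;
- a call for $Q=A^\top A$ with any $f\in\mathbb R^n$, any $T\in[0,\ln N]$ and any $M\le N$.

It may be adaptive and randomised, and its own computations are unrestricted.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all large $n$ there are a random $n\times n$ system $Ax=b$ and a rule for rounding products, admissible for $N=\lfloor n^c\rfloor$, such that as $n\to\infty$:*

1) *with probability $1-o(1)$ we have $\|A\|\le1$ and $R\le5$, and one product and one call with $T=\pi^{-2}\ln(8n)$ and $k=\lceil2\log_2\ln n\rceil$ give a vector $\hat x$ with $|\hat x-x^*|\le C(\ln n)^{-1/2}|x^*|$;*

2) *the output $\hat x$ of an $N$-bounded algorithm satisfies $|\hat x-x^*|\le|x^*|/2$ with probability $o(1)$, uniformly over all such algorithms.*

**Remark 1.** By Theorem 1, $O(\ln n)$ calls at temperature $\pi^{-2}\ln(8n)$ give relative error $1/2$ for every system with $R\le5$. So the order $\ln n$ of the required temperature is sharp. The constant $c$ is small and we have not optimised it. The theorem does not cover couplings other than those of $Q$, such as those obtained with auxiliary qubits, unequal steps or a change of basis.

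We now construct the system. Put $L=N^2$, $r=N^{30}$ and $\varepsilon=L\sqrt{r/n}$. The letter $P$ denotes a power $r^C$ and may change from line to line. We choose $c$ last, so small that each of the finitely many such powers is at most $n^{0.01}$. Note that $\ln n=N^{o(1)}$.

Split $\mathbb R^r$ into $L$ blocks of dimension $N^{28}$. Let $O_1,\dots,O_{L-1}$ be independent Haar orthogonal matrices of that size, and define
$$O(w_1,\dots,w_L)=(0,O_1w_1,\dots,O_{L-1}w_{L-1}).$$
Then $\|(I-O)^{-1}\|\le L$. The vector $u=(I-O)^{-1}e_1$ has unit blocks $u_j=O_{j-1}\cdots O_1e_1$.

Let $G$ be an independent $n\times r$ standard Gaussian matrix with rows $G_i$. Put $S=(G^\top G)^{1/2}$, $U=GS^{-1}$ and
$$A=I-UU^\top+\varepsilon\,U(I-O)U^\top,\qquad b=Ge_1 .$$
Call $G$ *regular* if $\|n^{-1}G^\top G-I\|\le1/r$ and $r/2\le|G_i|^2\le2r$ for all $i$. This has probability $1-o(1)$; see [17] for this and the other standard concentration bounds used below. For regular $G$,
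$$x^*=\varepsilon^{-1}GS^{-1}(I-O)^{-1}Se_1=\varepsilon^{-1}G(u+u'),\qquad|u'|\le CL/r. \tag{2}$$

*Proof of item 1 of Theorem 2.* We have $\|A\|\le1$ because $2\varepsilon\le1$. The rows of $U$ have squared norm at most $4r/n$, so $R\le1+(4r/n)L^2/\varepsilon^2=5$. By (2), $|x^*|=(1+o(1))\sqrt{nL}/\varepsilon$. The entries of $Gu$ are normal with variance $L$, so $\|x^*\|_\infty\le D:=2\sqrt{L\ln n}/\varepsilon$ with probability $1-o(1)$.

Take $h=2D/M$, $f=A^\top b/h$ and $\hat x=hz$. Rounding the product changes $Q^{-1}f$ by $o(1)$. Since $M\ge\frac12\ln^2n$, Proposition 1 with $\delta=1/n$ gives $\|\hat x-x^*\|_\infty\le CD/\ln n$, and the claim follows. ∎

For item 2 we rewrite a call in terms of $r$ continuous variables. Put $Y=\varepsilon^2(I-O)^\top(I-O)$ and $B=SY(I-Y)^{-1}S$. Then $Q=I-G(G^\top G+B)^{-1}G^\top$, and $0\preceq B\preceq r^2I$ for regular $G$. With $y(z)=(G^\top G+B)^{-1}G^\top z$ we have
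$$\mathcal H(z,y):=|z-Gy|^2-2\langle f,z\rangle+y^\top By=H_f(z)+|y-y(z)|^2_{G^\top G+B}. \tag{3}$$
Define
$$\varphi_T(s)=T\ln\sum_{z\in\Omega}e^{(2zs-z^2)/T},\qquad\varphi_0(s)=\max_{z\in\Omega}(2zs-z^2),$$
$$W_T(y)=|Gy|^2-\sum_{i=1}^n\varphi_T\bigl(f_i+\langle G_i,y\rangle\bigr).$$
By (3), a call with $T>0$ can be performed in two stages. First draw $y$ with density proportional to $e^{-F(y)/T}$, where $F(y)=W_T(y)+y^\top By$. Then draw the $z_i\in\Omega$ independently with weights $e^{-(z_i-s_i)^2/T}$, where $s_i=f_i+\langle G_i,y\rangle$.

The rotations enter only through the small term $y^\top By$. The idea of the proof is that at low temperature $W_T$ has random wells much deeper than this term, as in the Gaussian Hopfield model [18]. The difficulty is that the algorithm controls $n$ fields and can adaptively make many wells equally deep. We must show that it cannot equalise enough of them.

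### 3.3 The number of almost optimal states

Put $\mathcal K=\lfloor e^{N^{17}}\rfloor$.

**Proposition 3.** *Fix a subspace $V\subset\mathbb R^r$ with $\dim V\le N+2$, a point $y^\circ\in V$ with $|y^\circ|\le2r$, a vector $p\in\mathbb R^r$ with $|p|\le r^4$, and $\tau\in[n^{-6},r]$. Let $f,T,M$ be functions of the restriction $G|_V$, with $M\le N$ and $0\le T\le\min(\ln N,r^2\tau^2)$. Put*
$$E(y)=W_T(y)+\langle p,y\rangle,\qquad E_*=\min_{|y-y^\circ|\le r\tau}E(y),$$
$$\mathcal M=\{y:\ |y-y^\circ|\le\tau,\ E(y)\le E_*+r^5\tau^2\}.$$
*The probability that $G$ is regular and $\mathcal M$ cannot be covered by $\mathcal K$ balls of radius $\tau/4$ is at most $e^{-N^{33}}$.*

The proof needs three lemmas. The first describes a single unknown. Let $Z\in\Omega$ have weights $e^{-(z-s)^2/T}$. Put $m_T(s)=\mathbb EZ=\varphi_T'(s)/2$ and $g_T(s)=s-m_T(s)$. For $T=0$, let $m_0(s)$ be a point of $\Omega$ nearest to $s$.

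The function $\varphi_T$ is convex in $s$ and nondecreasing in $T$. The slope of $\varphi_0$ jumps by $2$ at the midpoints between consecutive elements of $\Omega$. Let $\rho(s)$ be the distance from $s$ to these midpoints, truncated at $1/2$.

**Lemma 1.** *The following hold uniformly in $M$.*

1) *For $0<T\le1$ we have $\varphi_T-\varphi_0\le CTe^{-2\rho/T}$ and $0\le m_T'\le CT^{-1}e^{-2\rho/T}$. For $T\ge1$ we have $0\le m_T'\le2M^2$.*

2) *Let $T>0$, $a\in\mathbb R$ and $0<\gamma\le c_0$. Every interval of length $\gamma$ contains an interval of length $\eta=(\gamma e^{-T})^C$ on which $|g_T-a|\ge\eta$.*

*Proof.* If $z_0=m_0(s)$ and $z_0+j\in\Omega$, then
$$(z_0+j-s)^2-(z_0-s)^2\ge|j|(|j|-1)+2|j|\rho(s).$$
Together with $m_T'=2\operatorname{Var}Z/T$, this gives item 1. It also bounds the cumulants of $Z$: $|\kappa_j|\le C_j(1+T)^j$ for $j\ge2$. Note that $g_T'=1-2\kappa_2/T$ and $g_T^{(j)}=-(2/T)^j\kappa_{j+1}$ for $j\ge2$.

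We claim that for some absolute $j_0$ and all $T,M,s$,
$$\max_{1\le j\le j_0}|g_T^{(j)}(s)|\ge c_0e^{-10T}. \tag{4}$$
Otherwise there is a sequence of triples $(T,M,s)$ along which $e^{10T}g_T^{(j)}(s)\to0$ for every $j\ge1$. By the method of cumulants, $(Z-\mathbb EZ)/\sqrt T$ converges in law to $\mathcal N(0,1/2)$. Since $Z$ is an integer, $T\to\infty$. The weights increase up to $s$ and decrease after it, so the normal limit also forces $|s-\mathbb EZ|=O(\sqrt T)$ and $\operatorname{dist}(s,\mathbb Z\setminus\Omega)/\sqrt T\to\infty$.

We have $g_T=-\frac T2(\ln\theta)'$, where
$$\theta(s)=\frac1{\sqrt{\pi T}}\sum_{z\in\Omega}e^{-(z-s)^2/T}=1+\chi(s)-\psi(s)$$
and $\psi$ is the same sum over $\mathbb Z\setminus\Omega$. Put $\varkappa=e^{-\pi^2T}$. By Poisson summation, $\chi(s)=2\varkappa\cos2\pi s+O(\varkappa^4)$, and this expansion may be differentiated.

Let $\psi_j$ be the sum $\psi$ with the extra weights $|2(z-s)/T|^j$. For $j\le4$ we have $\psi_j\to0$ and $|\psi^{(j)}|\le(1+o(1))\psi_j$, and $\psi^{(j)}=(1+o(1))\psi_j$ if $j$ is even. Also $\psi_3\le\psi_2+\psi_4$, and $\psi_i\psi_j\le\psi_0\psi_{i+j}$ by Hölder's inequality. The chain rule therefore gives
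$$(\ln\theta)^{(j)}=\chi^{(j)}-\psi^{(j)}+o(\varkappa+\psi_2+\psi_4),\qquad j=2,3,4.$$
The left sides are $o(\varkappa)$, since $\pi^2<10$. In $(\ln\theta)^{(4)}+4\pi^2(\ln\theta)''$ the cosine cancels, so $\psi_2+\psi_4=o(\varkappa)$. Then $\chi''(s)$ and $\chi'''(s)$ are both $o(\varkappa)$, which is impossible. This proves (4).

We prove item 2. If $T\le\gamma^2$, take a subinterval of length $\gamma/4$ on which $\rho\ge\gamma/4$. There $g_T'\ge1/2$ by item 1, and the claim follows.

If $T>\gamma^2$, put $\Xi=e^T/\gamma$. The derivatives of $g_T$ of orders $1,\dots,j_0+1$ are bounded by $\Xi^C$. By (4), Taylor's formula and the equivalence of norms on polynomials of degree at most $j_0$, the oscillation of $g_T$ on an interval of length $l\le1$ is at least $c_0\Xi^{-10}l^{j_0}-\Xi^Cl^{j_0+1}$. Taking for $l$ a large power of $1/\Xi$, we find a point where $|g_T-a|\ge\Xi^{-C}$. The bound on $g_T'$ extends this to an interval. ∎

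The second lemma says that many independent near-ties are very unlikely. It is a higher-dimensional relative of the isolation lemma [19], proved by a Gaussian change of variables as in [20].

**Lemma 2.** *Let $\Gamma$ be a standard Gaussian vector, $\Lambda,t,K>0$, $\mu\in\mathbb R$ and $J\in\mathbb N$. Let $X_\omega(\Gamma)$ be finitely many functions, of class $C^2$ outside a closed null set, such that each $X_\omega+\Lambda|\Gamma|^2/2$ is convex. Call $\omega$ active if $X_\omega>\mu$. Suppose that on an event $\mathcal E$:*

*(i) $\max_\omega X_\omega\le\mu+2t$ and exactly $J$ indices are active;*

*(ii) for each active $\omega$ there is a symmetric matrix $\Psi_\omega\preceq\nabla^2X_\omega$ such that $|\nabla X_\omega|$, $\|\Psi_\omega\|_F$ and $\langle\Gamma,\nabla X_\omega\rangle-\operatorname{tr}\Psi_\omega$ are at most $\Lambda$;*

*(iii) the average $\Sigma$ of $\nabla X_\omega\nabla X_\omega^\top$ over active $\omega$ satisfies $\ln\det\bigl(I+\Sigma/(6\Lambda t)\bigr)\ge K$.*

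*Then $\mathbb P(\mathcal E)\le e^{1-K}$.*

*Proof.* Remove the null set. Put $w_\omega=(X_\omega-\mu)_+/t$ and
$$\Theta(\Gamma)=\Gamma+\frac1{4\Lambda J}\sum_\omega w_\omega\nabla X_\omega .$$
This map is locally Lipschitz, and $\sum w_\omega\le2J$ on $\mathcal E$. Let $\Gamma,\Gamma'\in\mathcal E$, with primes marking values at $\Gamma'$. Convexity gives
$$\langle w_\omega\nabla X_\omega-w'_\omega\nabla X'_\omega,\Gamma-\Gamma'\rangle\ge(w_\omega-w'_\omega)(X_\omega-X'_\omega)-\tfrac\Lambda2(w_\omega+w'_\omega)|\Gamma-\Gamma'|^2 .$$
The first term on the right is nonnegative. Hence $\langle\Theta-\Theta',\Gamma-\Gamma'\rangle\ge\frac12|\Gamma-\Gamma'|^2$, and $\Theta$ is injective on $\mathcal E$.

Put $\Psi=(4\Lambda J)^{-1}\sum w_\omega\Psi_\omega$, so that $\|\Psi\|_F\le1/2$. Almost everywhere on $\mathcal E$ the derivative satisfies $D\Theta\succeq I+\Psi+\Sigma/(4\Lambda t)$. Therefore
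$$\det D\Theta\ge\det(I+\Psi)\det\bigl(I+\Sigma/(6\Lambda t)\bigr)\ge e^{\operatorname{tr}\Psi-1/4+K}.$$
By (ii), $|\Theta-\Gamma|\le1/2$ and $\langle\Gamma,\Theta-\Gamma\rangle\le\operatorname{tr}\Psi+1/2$. So the ratio of the Gaussian densities at $\Theta(\Gamma)$ and $\Gamma$ is at least $e^{-\operatorname{tr}\Psi-5/8}$. Changing variables gives $1\ge\mathbb P(\Gamma\in\Theta(\mathcal E))\ge e^{K-1}\mathbb P(\mathcal E)$. ∎

Our gradients will be tensor products. The third lemma shows that $n^{O(q)}$ separated tensor products span $q^2$ directions. Its splitting step follows an idea from [21].

**Lemma 3.** *Let $n$ be large, $1\le q\le r\le n$ and $\alpha,\gamma\ge n^{-10}$. Consider at least $n^{200q}$ pairs $(\xi,v)\in\mathbb R^n\times\mathbb R^r$ with $|\xi|\le n$ and $0<|v|\le n$. Suppose that $\|v-v'\|_\infty\ge\gamma$ for distinct pairs, and that each ball of radius $\alpha$ contains $\xi$ for at most $n$ pairs. Then the average $\Sigma$ of $(\xi\otimes v)(\xi\otimes v)^\top$ satisfies*
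$$\ln\det(I+\sigma^{-2}\Sigma)\ge q^2,\qquad\sigma=\alpha\gamma/r^4 .$$

*Proof.* It suffices to find, in any subfamily of at least half the size, $q^2$ members whose own average gives at least $2q^2$. Indeed, we can then remove such groups until less than half remains and use the concavity of $\ln\det$.

Put $\delta=n^{-50}$. Keeping a fraction $n^{-53}$ of the subfamily, we may assume that one fixed coordinate $v_{i_0}$ is always largest in modulus and lies in a fixed interval of length $\delta$.

Match the members in couples $v,v'$. For each couple record an index $i$ with $|v_i-v'_i|\ge\gamma$ and the multiple $\lambda$ of $\delta$ nearest to $v_i/v_{i_0}$. Keep the couples with the most frequent record and put $a_1=e_i-\lambda e_{i_0}$. Then $|\langle v,a_1\rangle|\le n^{-49}$ for their first members and $|\langle v',a_1\rangle|\ge\gamma/2$ for their second members. Each of these two sets is a fraction at least $n^{-52}$ of the family. Set the second members aside as $\mathcal Z_1$, and repeat with the first members.

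After $q$ rounds we have vectors $a_j$ with $|a_j|\le2$ and disjoint sets $\mathcal Z_j$ of size at least $n^{20q}$. The quantity $|\langle v,a_j\rangle|$ is at least $\gamma/2$ on $\mathcal Z_j$ and at most $n^{-49}$ on $\mathcal Z_{j'}$ for $j'>j$.

By a volume bound, at most $n^{12q+1}$ members have $\xi$ within $\alpha/2$ of a given subspace of dimension below $q$. So in each $\mathcal Z_j$ we can choose $q$ members successively, each with $\xi$ at distance at least $\alpha/2$ from the span of its predecessors. Let $w_{j1},\dots,w_{jq}$ be the Gram–Schmidt unit vectors of these $\xi$.

Let $\Phi$ have the $q^2$ chosen tensors as columns, and let $s_i$ be its singular values. Form the matrix of inner products of these columns with the vectors $w_{jl}\otimes a_j$. After a perturbation of norm at most $n^{-46}$, it is block triangular with triangular diagonal blocks, and its diagonal entries have modulus at least $\alpha\gamma/4$. The singular values of the perturbed matrix are at most $2qs_i+n^{-46}\le2qs_i+2q^2\sigma$, and their geometric mean is at least $\alpha\gamma/4$. Since
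$$1+\frac{s_i^2}{q^2\sigma^2}\ge\frac{(2qs_i+2q^2\sigma)^2}{8q^4\sigma^2},$$
the geometric mean of the left sides is at least $r^8/(128q^4)\ge e^2$. Their product is $\det(I+\sigma^{-2}\Phi\Phi^\top/q^2)$, as required. ∎

*Proof of Proposition 3.* Condition on $G|_V$, so that $f,T,M$ are fixed and $\Gamma=G|_{V^\perp}$ is standard Gaussian. We may assume that the rows of $G|_V$ have norm at most $\sqrt{2r}$. For a point $y$, let $v$ denote its projection on $V^\perp$, written in a fixed orthonormal basis.

**Step 1: cells.** Fix an $n^{-20}$-net of the ball $|y-y^\circ|\le\tau$ with at most $e^{N^{31}}$ points. For regular $G$, the function $E$ is $n^2$-Lipschitz on this ball. So each point of $\mathcal M$ is within $n^{-20}$ of a net point with $E\le E_*+2r^5\tau^2$. Call such net points *low*.

Put $\gamma=\tau/r^3$. Take $r+1$ tilings of $V^\perp$ by cubes of side $\tau/r$, shifted by successive multiples of $\frac{\tau}{r(r+1)}(1,\dots,1)$. A *cell* is the set of net points whose $v$ lies in a given cube at distance more than $\gamma$ from its faces. Each coordinate of $v$ is within $\gamma$ of a face for at most one tiling, so every net point belongs to some cell.

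Points in different cells of one tiling have $\|v-v'\|_\infty\ge2\gamma$. In each tiling, discard the cell containing a point with $\|v\|_\infty<\gamma$, if there is one. Any cell is covered by $20^{N+2}$ balls of radius $\tau/5$. Put $q=\lceil N^{16.75}\rceil$. It is enough to show that in each tiling fewer than $n^{200q}$ of the remaining cells contain a low point. Fix a tiling in which at least one does.

**Step 2: reduction to the lemmas.** We will choose a temperature $T'\ge T$ and numbers $t\ge\tau^2$, $\Lambda\ge2\tau^2$ and $\alpha\ge n^{-10}$. Let $E'$ be $E$ with $T'$ in place of $T$. Put
$$X_y=E'(y^\circ)-E'(y),\qquad s_i=f_i+\langle G_i,y\rangle,\qquad\xi_i=\langle G_i,y\rangle-m_{T'}(s_i)=g_{T'}(s_i)-f_i .$$
As a function of $\Gamma$,
$$\nabla X_y=-2\,\xi\otimes v,\qquad\nabla^2X_y=-2\operatorname{diag}\bigl(g_{T'}'(s_i)\bigr)\otimes vv^\top\succeq-2I\otimes vv^\top .$$
Moreover, $X_y+\tau^2|\Gamma|^2$ is convex, and $|\xi|\le P\sqrt n$ for regular $G$.

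For a cell $\omega$ put $X_\omega=\max_{y\in\omega}X_y$. The $X_y$ are analytic or piecewise polynomial. So outside a closed null set $X_\omega$ agrees locally with one $X_y$, and we call this $y$ the representative of $\omega$. Choose $\mu\in t\mathbb Z$ with $t<\max X_\omega-\mu\le2t$; this determines the active cells.

We will verify the following for regular $G$, outside an event of probability $\frac12e^{-N^{33}}$ that is common to all tilings.

- (a) Every cell containing a low point is active.
- (b) Condition (ii) of Lemma 2 holds.
- (c) Each ball of radius $\alpha$ contains $\xi$ for at most $n$ representatives of active cells.
- (d) $\alpha^2\gamma^2\ge r^9\Lambda t$.

If at least $n^{200q}$ cells contain a low point, then (a), (c), (d) and Lemma 3 give condition (iii) of Lemma 2 with $K=q^2\ge N^{33.5}$. There are at most $n^{16}$ possible values of $\mu$ and $e^{N^{31}}$ values of $J$. Summing the bound of Lemma 2 over these values and over the tilings proves the proposition.

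**Step 3: small scales.** Suppose $\tau\le r^{-C_1}$, where $C_1\ge3$ is an absolute constant chosen below. The powers $P$ in this step do not depend on $C_1$. Take $T'=T$ and $t=2r^5\tau^2$. Then (a) holds, and each active representative satisfies $E(y)\le E_*+3t$.

Convexity of $\varphi_T$ gives $E(y+w)\le E(y)+\langle2G^\top\xi+p,w\rangle+2n|w|^2$. Applying this with $|w|=\tau/\sqrt n$, we obtain
$$|2G^\top\xi+p|\le P\sqrt n\,\tau . \tag{5}$$
Since $\langle\Gamma,\nabla X_y\rangle=-2\langle G^\top\xi,v\rangle$, property (b) holds with $\Psi_\omega=-2I\otimes vv^\top$ and $\Lambda=P(n\tau^2+\sqrt n\,\tau)$.

Next we bound the size of $\mathcal I=\{i:\rho(s_i)\le4\sqrt r\,\tau\}$. For a unit vector $w$,
$$E(y+\tfrac{r\tau}2w)+E(y-\tfrac{r\tau}2w)-2E(y)\ge-6t .$$
The term $|Gy|^2$ contributes at most $nr^2\tau^2$ to the left side. From it we subtract the second differences of $\varphi_T$, which are all nonnegative. For $i\in\mathcal I$, the jump in the slope of $\varphi_0$ and item 1 of Lemma 1 show that the second difference is at least $r\tau|\langle G_i,w\rangle|-8\sqrt r\,\tau-CT$. The mean of $|\langle G_i,w\rangle|$ over the sphere is at least $1/2$, and $T\le\tau/r$. Averaging over $w$ gives $|\mathcal I|\,r\tau/4\le nr^2\tau^2+6t$, so $|\mathcal I|\le Pn\tau$.

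Let $y'$ be another active representative and put $\Delta_i=m_T(s_i)-m_T(s'_i)$. Then $\xi-\xi'=G(y-y')-\Delta$. By (5) and $|y-y'|\ge2\gamma$, we get $|G^\top\Delta|\ge n\gamma/2$. Hence $\|\Delta\|_1\ge n\tau/P$.

We have $|s_i-s_i'|\le3\sqrt r\,\tau$. So for $i\notin\mathcal I$ the inequality $\rho\ge\tau\ge rT$ holds between $s_i$ and $s'_i$, and Lemma 1 gives $|\Delta_i|\le e^{-r}$ (at $T=0$, $\Delta_i=0$). The Cauchy–Schwarz inequality on $\mathcal I$ now yields $|\Delta|^2\ge n\tau/P$, whereas $|G(y-y')|^2\le8n\tau^2$. For large $C_1$, property (c) follows with $\alpha=\sqrt{n\tau}/P$. Finally,
$$\frac{\alpha^2\gamma^2}{\Lambda t}\ge\frac1{P(\tau+n^{-1/2})}\ge r^9$$
for large $C_1$, which is (d). We fix such a $C_1$.

**Step 4: large scales.** Suppose $\tau>r^{-C_1}$ and take $T'=\max(T,n^{-1/2})$. For a net point with $|v|\ge\gamma$, the $s_i$ are independent Gaussians with standard deviation between $1/P$ and $r$. Thus $\mathbb Ee^{-2\rho(s_i)/T'}\le PT'$. Item 1 of Lemma 1 gives
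$$0\le(\varphi_{T'}-\varphi_T)(s_i)\le Cn^{-1/2},\qquad\mathbb E(\varphi_{T'}-\varphi_T)(s_i)\le P/n,$$
$$|g_{T'}'(s_i)|\le P\sqrt n,\qquad\mathbb E\,g_{T'}'(s_i)^2\le P\sqrt n .$$
The variables $\langle G_i,v\rangle\xi_i$ have subexponential norm at most $P$. By Gaussian integration by parts, their means are $|v|^2\,\mathbb Eg'_{T'}(s_i)$. Bernstein's inequality shows that, except with probability $\exp(-n^{0.1}/P)$,
$$|E'(y)-E(y)|\le P,\qquad\sum_ig_{T'}'(s_i)^2\le Pn^{3/2},\qquad2\Bigl|\sum_i\bigl(\langle G_i,v\rangle\xi_i-|v|^2g_{T'}'(s_i)\bigr)\Bigr|\le n^{0.8}.$$
Take a union bound over the net. Then (a) holds with $t=P$, and (b) holds with $\Psi_\omega=\nabla^2X_\omega$ and $\Lambda=n^{0.8}$.

Now consider two net points with $\operatorname{dist}(v',\mathbb Rv)\ge\gamma/2$. Given $Gy$, the $s_i'$ are independent Gaussians with standard deviation in $[\gamma/2,r]$. Apply item 2 of Lemma 1 with $a=g_{T'}(s_i)$ to an interval of length $\gamma/2$ at the conditional mean of $s'_i$. Here we use the low temperature: since $e^{T'}\le N$, we have $\eta\ge1/P$. So $|\xi_i-\xi_i'|\ge1/P$ with conditional probability at least $1/P$.

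By Chernoff's inequality, $|\xi-\xi'|^2\ge n/P$ except with probability $e^{-n/P}$. Take a union bound over pairs of net points. Since the representatives are $2\gamma$-separated, at most $2r^3+1\le n$ of them have $v'$ within $\gamma/2$ of a given line. So (c) holds with $\alpha=\sqrt n/P$. Finally, $\alpha^2\gamma^2/(\Lambda t)\ge n^{0.2}/P\ge r^9$, which is (d). ∎

### 3.4 Replacing the annealer by matrix–vector products

We will imitate the annealer by guessing which ball of Proposition 3 it chooses. The guesses are rarely all correct, so we need a lower bound for products with a very small success probability. Hiding information in Haar rotations is a standard device; see [12, 13].

**Lemma 4.** *An algorithm that makes at most $L/10$ exact products with $O$ or $O^\top$ outputs $\hat u$ with $|\hat u-u|<0.9\sqrt L$ with probability at most $e^{-c_0N^{20}}$.*

*Proof.* Revealing extra information if necessary, we may assume that after $i$ products each $O_j$ is known exactly on a subspace $K_j$ of dimension $i$. Given the answers, the $O_j$ are independent and uniform among the orthogonal extensions. Let $\hat O_j$ equal $O_j$ on $K_j$ and zero on $K_j^\perp$.

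Put $\eta=L^{-2}$. Take a uniform unit vector in a subspace of dimension at least $N^{28}/2$. Its projection on a fixed subspace of dimension at most $L$ has norm at most $\eta$, except with probability $e^{-c_0N^{20}}$. We use this fact at most $L^2$ times and exclude all the exceptional events.

A product with $O$ replaces $\hat O_j$ by $\hat O_j^+=\hat O_j+\zeta_jv_j^\top$. The unit vectors $v_j$ are determined before the answer, and $\zeta_j$ is a uniform unit vector in $(O_jK_j)^\perp$. Hence $\|\hat O^+_{j+1}(\hat O_j^+-\hat O_j)\|\le\eta$. In a product of consecutive new matrices, we may therefore replace all factors except the leftmost by the old ones, working from the right, with total error at most $L\eta$. For a product with $O^\top$ the transposed statement holds.

By induction, after $i$ products every product of $i+1$ consecutive matrices $\hat O_j$ has norm at most $iL\eta\le1/10$.

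When the algorithm stops, write $u_{j+1}=\hat O_ju_j+\zeta'_j$. Given the answers and $u_j$, the vector $\zeta_j'$ is uniform on a sphere of radius at most $1$ in $(O_jK_j)^\perp$. Its projection on $K_{j+1}+\mathbb R\hat u_{j+1}$ thus has norm at most $\eta$ (we set $K_L=0$). Expanding the recursion, we see that for $j\ge L/10+2$ the component of $u_j$ along $\hat u_j$ is at most $1/10+L\eta\le1/5$. For these $j$ we have $|\hat u_j-u_j|^2\ge24/25$, and summation finishes the proof. ∎

*Proof of item 2 of Theorem 2.* Fix the random bits of the algorithm. We consider only regular $G$. Let $\mathbb L=4^{-N}\mathbb Z^r$, and let $\bar y$ be a point of $\mathbb L$ nearest to $y$.

**Step 1: each answer is described by one point of $\mathbb L$.** For a unit vector $v$, the product $Av$ or $A^\top v$ has the form $v-Gy$ with $|y|\le1$. The rounding rule returns $v-G\bar y$, and is extended to other $v$ by scaling. Its error is below $2^{-N}|v|$.

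For a call with $T>n^{-10}$, use the two stages described after (3), generating the $z_i$ from fresh uniform random variables. In the second stage, replace $y$ by $\bar y$. This changes the law of the whole run by $o(1)$ in total variation. Say that the call is *typical* if
$$|y|\le r,\qquad F(y)\le\min F+r^2T . \tag{6}$$
Given $z$, the point $y$ is Gaussian with mean $y(z)$ and covariance at most $(T/n)I$, and $|y(z)|\le3M$. So the first condition fails with probability at most $e^{-r}$. At a minimiser $y_*$ of $F$ we have $F(y_*+w)\le\min F+3n|w|^2$. Hence the probability that only the second condition fails is at most $(2r)^r(3n/\pi T)^{r/2}e^{-r^2}\le e^{-r}$.

For a call with $T\le n^{-10}$, put $y=y(z)$. Say that it is *typical* if $H_f(z)\le\min H_f+n^{-8}$. This fails with probability at most $(2M)^ne^{-n^2}$. By (3) and Lemma 1, a typical call satisfies
$$|y|\le r,\qquad F(y)\le\min F+2n^{-8}. \tag{7}$$
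Moreover, if $z+je_i\in\Omega^n$ and $j\ne0$, then (3) gives
$$\mathcal H(z+je_i,y)-\mathcal H(z,y)\ge j^2G_i^\top(G^\top G+B)^{-1}G_i-n^{-8}\ge j^2r/(5n).$$
Moving $y$ by at most $1/n$ changes the left side by at most $3|j|\sqrt r/n$. Thus
$$z_i=m_0\bigl(f_i+\langle G_i,y'\rangle\bigr)\ \text{ for all } i,\quad\text{whenever }|y'-y|\le1/n. \tag{8}$$
In particular, this holds for $y'=\bar y$. All calls are typical with probability $1-o(1)$.

**Step 2: Proposition 3 applies to adaptive calls.** Condition on the uniform variables. While all calls are typical, the next request of the algorithm is a function of $Ge_1$ and of the vectors $G\bar y$ from the earlier operations.

Fix a possible list of these points $\bar y$, a centre $y^\circ\in\mathbb L$, a vector $p\in\mathbb L$ and a scale $\tau=2^{-i}r$, within the bounds of Proposition 3. There are at most $e^{CN^2r}=e^{CN^{32}}$ choices. Let $V$ be spanned by $e_1$, the list and $y^\circ$. The request determined by the fixed list is a function of $G|_V$.

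By a union bound, with probability $1-o(1)$ the cover of Proposition 3 exists for every call actually made and for all such $y^\circ,p,\tau$ with $T\le r^2\tau^2$.

**Step 3: the simulator.** We construct an algorithm that knows $G$ and accesses $O$ only by exact products. It answers a product with $A$ or $A^\top$ by using one product with $O$ or $O^\top$.

To answer a call, it puts $\tau_*=\sqrt T/r$ if $T>n^{-10}$, and $\tau_*=1/n$ otherwise. It starts with $y^\circ=0$, $\tau=r$ and the region $\mathcal R=\{|y|\le r\}$, and repeats the following.

1. Compute $p\in\mathbb L$ with $|p-2By^\circ|\le n^{-20}$. A bounded number of products suffices, because $B=S(Y+Y^2+\cdots)S$ and $\|Y\|\le n^{-1/2}$. If $\tau\le\tau_*$, leave the loop.
2. Use a cover of $\mathcal M$ to split $\mathcal R\cap\mathcal M$ into $\mathcal K$ parts, each within $\tau/2$ of a point of $\mathbb L$. Choose one part uniformly at random. Make it the new $\mathcal R$, make that point the new $y^\circ$, and halve $\tau$. Give up if the cover does not exist or the part is empty.

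There are at most $7\log_2n$ choices, and always $|y^\circ|\le2r$ and $|p|\le r^4$. At the end, if $T\le n^{-10}$, the simulator returns the vector (8) with $y'=y^\circ$. Otherwise it draws $y$ from the density proportional to $e^{-E/T}$ on $\mathcal R$ and generates $z$ from $\bar y$. The whole run uses $O(N\ln n)\le L/10$ products.

We compare this with a true call. On the ball of radius $l$ around $y^\circ$, the oscillation of $F-E$ is at most
$$r^2l^2+2n^{-20}l . \tag{9}$$
While $\tau>\tau_*$, we have $\tau\ge n^{-6}$ and $T\le r^2\tau^2$. By (6), (7) and (9) with $l=r\tau$, the point $y$ of a typical call lies in $\mathcal M$ whenever it lies in $\mathcal R$. So if the covers exist, $y$ belongs to exactly one final region. The simulator selects that region with probability at least $\mathcal K^{-7\log_2n}$.

If $T\le n^{-10}$, the simulator then returns the true answer, by (8). If $T>n^{-10}$, then (9) with $l=\tau\le\tau_*$ is at most $2T$. In that case the true conditional density of $y$ on the final region is at most $e^2$ times the simulated one.

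Consequently, for fixed $G$, $O$ and history, the law of the true answer outside the exceptional events is at most $e^2\mathcal K^{7\log_2n}$ times the law of the simulated answer. Over $N$ calls, these factors multiply to at most $e^{N^{19}}$.

Finally, the simulator converts the output $\hat x$ into $\hat u=\varepsilon(G^\top G)^{-1}G^\top\hat x$. By (2), the inequality $|\hat x-x^*|\le|x^*|/2$ implies $|\hat u-u|<0.9\sqrt L$. Since $G$ is independent of $O$, Lemma 4 gives
$$\mathbb P\bigl(|\hat x-x^*|\le|x^*|/2\bigr)\le o(1)+e^{N^{19}}e^{-c_0N^{20}}=o(1).\qquad∎$$

## 4 Conclusions

We have studied linear systems in the Boltzmann model of an annealer with the standard binary encoding. For normalised systems with $R\le5$, a temperature of order $\ln n$ is both sufficient and necessary for a solution with polylogarithmically many operations and $O(\log\log n)$ qubits per unknown. Necessity holds for all algorithms that access the matrix through calls and finite-precision products, including those that receive exact ground states.

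These results count calls and do not estimate the time a physical device needs to reach equilibrium. The sharp constant in the temperature threshold remains open, as does a version of Theorem 2 for sparse matrices.
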